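\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem*{mainthm}{Theorem \ref{thm:main}}

\newcommand{\xs}{x^*}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A Short Proof That SGD Escapes Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kleinberg, Li and Yuan showed that stochastic gradient descent (SGD) reaches a neighborhood of a point $\xs$ and remains there, provided that the loss becomes one point strongly convex around $\xs$ when it is convolved with the gradient noise. Their proof treats reaching and remaining separately, and the second part rests on a long martingale argument.

We obtain both parts from a single inequality for the hyperbolic cosine of the distance to $\xs$. The proof takes about a page, and the only tail bound it invokes is Markov's inequality. It keeps the original step sizes, arrival time and constants, raises the success probability from $1/2$ to $4/5$, and covers all time horizons at once. It also avoids the condition $\nabla f(\xs)=0$, which the original proof uses although the theorem does not assume it.
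\end{abstract}

\section{Introduction}
Gradient noise can carry SGD past local minima that would trap gradient descent. Kleinberg, Li and Yuan \cite{kly} explained this by observing that the noise smooths the loss $f:\R^d\to\R$. Starting from a fixed $x_0$, SGD performs the updates
\[
x_{t+1}=x_t-\eta\big(\nabla f(x_t)+\omega_t\big),
\]
where $\eta$ is the step size and, given the past, $\omega_t$ is drawn from a mean zero distribution $W(x_t)$. The auxiliary points $y_t\triangleq x_t-\eta\nabla f(x_t)$ then obey
\begin{equation}
y_{t+1}=y_t-\eta\omega_t-\eta\nabla f(y_t-\eta\omega_t).
\label{eqn:update}
\end{equation}
On average, $y_t$ therefore moves against the gradient of $f$ convolved with the noise. The hypothesis of \cite{kly} is that this motion heads towards a target $\xs$.

\begin{assump}[Main Assumption]
\label{assump:main}
For every $x\in\R^d$, the point $y=x-\eta\nabla f(x)$ satisfies\footnote{All norms are Euclidean. In \cite{kly} the gradient, taken in $y$ with $W(x)$ held fixed, is written outside the expectation. The two forms agree when $\nabla f$ is continuous and the noise is bounded, as they are here.}
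\[
\big\langle \E_{\omega\sim W(x)}\nabla f(y-\eta\omega),\; y-\xs\big\rangle\geq c\|y-\xs\|^2 .
\]
\end{assump}

\begin{thm}[Main Theorem, Informal]
\label{thm:main}
Suppose that $f$ is smooth, the noise has norm at most $r$, the step size is not too large, and Assumption \ref{assump:main} holds. Then there is a time $T_1=\tilde O(\frac1{\eta c})$ such that, with probability at least $4/5$, we have $\|y_{T_1+k}-\xs\|^2\leq O\big(\log(k+2)\,\frac{\eta r^2}{c}\big)$ for all $k\geq0$.
\end{thm}

The original proof follows the squared distance $\|y_t-\xs\|^2$. Its random increments grow with the distance itself, so Azuma's inequality cannot be used until one knows that the iterates have stayed close. To get around this, \cite{kly} first proves arrival by a second moment argument. It then truncates a supermartingale on a sequence of good events, estimates the increments term by term, and runs an induction over those events, which is closed by a numerical lemma.

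We follow $\cosh(\theta\|y_t-\xs\|)$ instead. For this potential, bounded mean zero noise costs a constant factor \emph{wherever the iterate is}. So there is nothing to truncate and no separate arrival phase. Each late iterate satisfies a Gaussian tail bound, and a union bound finishes the proof.

\subsection{Related Work}
The convolution viewpoint of \cite{kly} was developed further in \cite{vardhan,sato}. We do not know of a second published proof of the theorem itself, but several general techniques are relevant to it.

Harvey, Liaw, Plan and Randhawa \cite{harvey} control recursions $X_{t+1}\leq\alpha_tX_t+\beta_tw_t\sqrt{X_t}+\gamma_t$, with $w_t$ bounded and centered, through the moment generating function of $X_t$. Applied to the squared distance, this also avoids truncation. However, the noise term must then be absorbed into the contraction. This restricts the exponent, and recovering the stated arrival time needs further bookkeeping. Our inequality holds for every $\theta$ and leaves the contraction untouched. A recent elementary analysis of contractive stochastic approximation by Chandak \cite{chandak} uses auxiliary iterates and Azuma's inequality, and its bounds depend on the dimension.

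The arguments closest to ours are those of Altschuler and Talwar \cite{altschuler} and of Liu, Jafarpour and Chen \cite{liu}. They study noisy contractions using the average of $e^{\theta\langle v,y\rangle}$ over unit vectors $v$, which equals $\cosh(\theta y)$ when $d=1$. The rescaling of $\theta$ in our Step 3 follows \cite{liu}. Their tail bounds contain a term proportional to $d$, which Theorem \ref{thm:main} does not allow.

Using $\cosh$ of the norm to obtain dimension free bounds is a device from the theory of vector valued martingales; see Pinelis \cite{pinelis}. Lemma \ref{lem:cosh} below is a Euclidean variant of his one step estimate, proved by the chord argument of Hoeffding \cite{hoeffding}, and we claim no novelty for it. Our contribution is to reduce the whole theorem to that estimate, including the gradient bound of Step 1.

\section{Motivating Example}
\label{sec:example}
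Take $f(x)=x^2/2+A\sin x$ on the real line, with $A\geq1$. For large $A$ it has many local minima. Choose $\eta<(1+A)^{-2}$, and let $\eta\omega_t=\pm\pi/2$ with equal probability. The convolution cancels the sine, so Assumption \ref{assump:main} holds with $\xs=0$ and $c=1$. The update (\ref{eqn:update}) becomes
\[
y_{t+1}=(1-\eta)y_t\mp s_t,\qquad s_t=(1-\eta)\tfrac\pi2+\eta A\sin y_t .
\]
By the addition formula for $\cosh$,
\[
\E[\cosh(\theta y_{t+1})\mid y_t]=\cosh(\theta s_t)\,\cosh\big((1-\eta)\theta y_t\big).
\]
Thus the noise contributes a bounded factor, while the drift shrinks $\theta$. We will see that this identity survives as an inequality in every dimension and for all bounded noise.

The example also has $f'(\xs)=A\neq0$. Hence the bound $\|\nabla f(z)\|\leq L\|z-\xs\|$, used in Steps 1 and 3 of the proof in \cite{kly}, does not follow from the hypotheses. We will bound the averaged gradient instead.

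\section{Main Theorem}
\begin{definition}[Smoothness]
A differentiable function $f:\R^d\to\R$ is $L$-smooth if $\|\nabla f(x)-\nabla f(z)\|\leq L\|x-z\|$ for all $x,z\in\R^d$.
\end{definition}
This is the standard notion, and the one used in the proof in \cite{kly}. Appendix \ref{app:discussion} compares our conventions with the wording of that paper.

\begin{mainthm}[Main Theorem]
Let $f$ be $L$-smooth, and let each $W(x)$ have mean zero and be supported in the ball $\|\omega\|\leq r$, where $r>0$. Suppose that Assumption \ref{assump:main} holds with $c>0$ and $0<\eta<\min\{\frac1{2L},\frac c{L^2},\frac1{2c}\}$. Put
\[
\lambda\triangleq2\eta c-\eta^2L^2,\qquad b\triangleq\eta^2r^2(1+\eta L)^2,
\]
and fix a nonnegative integer $T_1\geq\frac1\lambda\log\big(\lambda\|y_0-\xs\|^2/b\big)$. Then, with probability at least $4/5$,
\[
\|y_{T_1+k}-\xs\|^2\leq\big(20+12\log(k+1)\big)\frac b\lambda\qquad\text{for all integers }k\geq0 .
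\]
\end{mainthm}

\noindent\textbf{Remark.}
The case $k=0$ gives $\|y_{T_1}-\xs\|^2\leq20b/\lambda$. The cases $k\leq T_2$ give $\|y_t-\xs\|^2\leq O(\log(T_2)\,b/\lambda)$ throughout $T_1\leq t\leq T_1+T_2$. These are the two conclusions of \cite[Theorem 1]{kly}, where they are asserted with probability $1/2$ for one fixed $T_2$. The informal version follows from $\lambda>\eta c$ and $b\leq\frac94\eta^2r^2$.

\section{Proof for Theorem \ref{thm:main}}
We first extend the identity of Section \ref{sec:example}.

\begin{lemma}
\label{lem:cosh}
Let $u,\alpha,\beta\geq0$. If $m\in\R^d$ satisfies $\|m\|^2\leq u^2+\alpha^2$, and $\xi$ is a random vector with $\E\xi=0$ and $\|\xi\|\leq\beta$, then
\[
\E\cosh\|m+\xi\|\leq e^{(\alpha^2+\beta^2)/2}\cosh u .
\]
\end{lemma}
\begin{proof}
The function $\cosh\sqrt s=\sum_{j\geq0}s^j/(2j)!$ is increasing and convex on $[0,\infty)$. Let $v,w\geq0$, and let $S$ be a random variable in $[(v-w)^2,(v+w)^2]$ whose mean is the midpoint $v^2+w^2$. Bounding the function by its chord over this interval gives
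\[
\E\cosh\sqrt S\leq\tfrac12\cosh(v-w)+\tfrac12\cosh(v+w)=\cosh v\,\cosh w .
\]
Apply this to $S=\|m\|^2+\beta^2+2\langle m,\xi\rangle$, which is at least $\|m+\xi\|^2$, and then to the constant $S=u^2+\alpha^2$. We get
\[
\E\cosh\|m+\xi\|\leq\cosh\|m\|\,\cosh\beta\leq\cosh u\,\cosh\alpha\,\cosh\beta .
\]
The lemma follows since $\cosh s\leq e^{s^2/2}$.
\end{proof}

Translate coordinates so that $\xs=0$. The bounds on $\eta$ give $0<\lambda<1$, and we write $q\triangleq\sqrt{1-\lambda}$. There are three steps.

\medskip\noindent
\textbf{Step 1.} We bound the averaged gradient by testing Assumption \ref{assump:main} next to $\xs$.

Every $y\in\R^d$ equals $x-\eta\nabla f(x)$ for exactly one $x$, because $x\mapsto y+\eta\nabla f(x)$ is a contraction. With this $x$, define $G(y)\triangleq\E_{\omega\sim W(x)}\nabla f(y-\eta\omega)$. Assumption \ref{assump:main} says that $\langle G(y),y\rangle\geq c\|y\|^2$ for all $y$.

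Fix $y$ and let $z=-\varepsilon G(y)$ with $\varepsilon>0$. The assumption at $z$ gives $\langle G(z),G(y)\rangle\leq0$. Let $\omega$ and $\omega'$ be independent samples of the noise in $G(y)$ and $G(z)$. By Jensen's inequality, smoothness, and $\E\omega=\E\omega'=0$,
\[
\|G(y)\|^2\leq\|G(y)-G(z)\|^2\leq L^2\,\E\|y-z-\eta\omega+\eta\omega'\|^2\leq L^2\big(\|y-z\|^2+2\eta^2r^2\big).
\]
Letting $\varepsilon\to0$, we obtain
\begin{equation}
\|G(y)\|^2\leq L^2\big(\|y\|^2+2\eta^2r^2\big).
\label{eqn:gradient}
\end{equation}

\medskip\noindent
\textbf{Step 2.} We apply Lemma \ref{lem:cosh} to one step of SGD.

Condition on $\omega_0,\dots,\omega_{t-1}$. By (\ref{eqn:update}) we have $y_{t+1}=m+\xi$, where
\[
m=y_t-\eta G(y_t),\qquad \xi=-\eta\omega_t-\eta\big(\nabla f(y_t-\eta\omega_t)-G(y_t)\big),
\]
and $\xi$ has conditional mean zero. Assumption \ref{assump:main} and (\ref{eqn:gradient}) give
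\[
\|m\|^2\leq(1-2\eta c)\|y_t\|^2+\eta^2\|G(y_t)\|^2\leq q^2\|y_t\|^2+\alpha^2,\qquad \alpha\triangleq\sqrt2\,\eta^2Lr .
\]
Any two possible values of $\nabla f(y_t-\eta\omega_t)$ are within $2\eta rL$ of each other, so $\|\xi\|\leq\beta\triangleq\eta r(1+2\eta L)$. Moreover, $2b-\alpha^2-\beta^2=\eta^2r^2(1-4\eta^2L^2)\geq0$. Apply Lemma \ref{lem:cosh} to $\theta m$ and $\theta\xi$, and then average over the past. This yields
\begin{equation}
\E\cosh(\theta\|y_{t+1}\|)\leq e^{\theta^2b}\;\E\cosh(q\theta\|y_t\|)\qquad\text{for every }\theta\geq0 .
\label{eqn:key}
\end{equation}

\medskip\noindent
\textbf{Step 3.} We iterate (\ref{eqn:key}) and take a union bound.

Let $t\geq T_1$, so that $q^{2t}\|y_0\|^2\leq e^{-\lambda T_1}\|y_0\|^2\leq b/\lambda$. Use (\ref{eqn:key}) with the parameters $\theta,q\theta,\dots,q^{t-1}\theta$ in turn. Since $\sum_{j\geq0}q^{2j}=1/\lambda$,
\[
\E\cosh(\theta\|y_t\|)\leq e^{\theta^2b/\lambda}\cosh(q^t\theta\|y_0\|)\leq e^{3\theta^2b/(2\lambda)} .
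\]
For $R>0$, Markov's inequality with $\theta=\lambda R/(3b)$ and $\cosh(\theta R)\geq e^{\theta R}/2$ gives
\[
\Pr(\|y_t\|>R)\leq2e^{3\theta^2b/(2\lambda)-\theta R}=2e^{-\lambda R^2/(6b)} .
\]
For $t=T_1+k$ and $R^2=(20+12\log(k+1))\,b/\lambda$, the right side is $2e^{-10/3}(k+1)^{-2}<\frac1{10}(k+1)^{-2}$. The sum over all $k\geq0$ is less than $1/5$, which proves the theorem. \qed

\section{Conclusion}
Both halves of the theorem of Kleinberg, Li and Yuan follow from inequality (\ref{eqn:key}). The factor $q$ determines how soon SGD arrives near $\xs$, and the factor $e^{\theta^2b}$ determines how far it strays afterwards. The inequality holds at every distance from $\xs$, which is why the trajectory never has to be localized.

\begin{thebibliography}{9}
\bibitem{altschuler}
J.~M. Altschuler and K.~Talwar.
Concentration of the Langevin algorithm's stationary distribution.
arXiv:2212.12629.

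\bibitem{chandak}
S.~Chandak.
Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach.
arXiv:2607.17595.

\bibitem{harvey}
N.~J.~A. Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa.
Tight analyses for non-smooth stochastic gradient descent.
In \emph{COLT}, 2019. arXiv:1812.05217.

\bibitem{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{kly}
R.~Kleinberg, Y.~Li, and Y.~Yuan.
An alternative view: When does SGD escape local minima?
In \emph{ICML}, PMLR 80:2698--2707, 2018. arXiv:1802.06175.

\bibitem{liu}
Z.~Liu, S.~Jafarpour, and Y.~Chen.
Probabilistic reachability of discrete-time nonlinear stochastic systems.
arXiv:2409.09334.

\bibitem{pinelis}
I.~Pinelis.
Optimum bounds for the distributions of martingales in Banach spaces.
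\emph{Annals of Probability}, 22:1679--1706, 1994.

\bibitem{sato}
N.~Sato and H.~Iiduka.
Using stochastic gradient descent to smooth nonconvex functions: Analysis of implicit graduated optimization.
arXiv:2311.08745.

\bibitem{vardhan}
H.~Vardhan and S.~U. Stich.
Tackling benign nonconvexity with smoothing and stochastic gradients.
arXiv:2202.09052.
\end{thebibliography}

\appendix
\section{Discussions on the hypotheses}
\label{app:discussion}

\noindent\textbf{Smoothness.}
The definition displayed in \cite{kly} records only the quadratic upper bound on $f$ that a Lipschitz gradient implies. The proof there uses the Lipschitz property itself, for instance $\|\nabla f(y_t-\eta\omega_t)-\nabla f(y_t)\|\leq\eta rL$ in its Step 1. We therefore read ``$L$-smooth'' in this standard sense. Neither proof treats functions that satisfy only the upper bound.

\medskip\noindent\textbf{The domain.}
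In \cite{kly} the hypotheses are imposed on an unspecified domain $\mathbb D$ and are applied at every iterate. We have taken $\mathbb D$ to be $\R^d$, the domain of $f$. Our proof uses Assumption \ref{assump:main} and the noise conditions only at the iterates $y_t$ and, in Step 1, at points $z$ arbitrarily close to $\xs$. It is therefore unchanged if they hold only at those points.

If $\nabla f(\xs)=0$, as the original argument requires, then the points near $\xs$ are not needed either. Indeed, with $\xs=0$ we then have $\|G(y_t)\|^2\leq L^2\,\E_{\omega\sim W(x_t)}\|y_t-\eta\omega\|^2\leq L^2(\|y_t\|^2+\eta^2r^2)$, which gives (\ref{eqn:gradient}) directly.

\end{document}
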